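\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def \E{\mathbf{E}}
\def \e{\epsilon}
\def \Ent{\mathsf{H}}
\def \MI{\mathsf{I}}
\def \KL{\mathsf{D}}
\def \cZ{\mathcal{Z}}
\def \cL{\mathcal{L}}

\newtheorem{theorem}{\scshape \mdseries Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape \mdseries Lemma}

\begin{document}

\title{\sf Compressed Sensing with an Unknown Symmetric Bernoulli Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\ \
When sparse signals are measured by an unknown matrix of independent signs, the measurements do not reveal where their nonzero entries lie, however many signals there are.
We show that the partial random symmetric Bernoulli matrix of Fan, Huang and Zhu behaves differently: the signals can be decoded without the matrix.
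Let $\Theta$ index $\alpha N$ rows of an $N\times N$ symmetric Bernoulli matrix, and let these rows measure $L$ random $k$-sparse sign vectors, where $\log N\le k\le N^{1/2-\gamma}$.
There is an all-or-nothing transition at
$$L^*=\frac{4\alpha}{-\log(1-\alpha^2)}\,k\log\frac Nk .$$
Below $L^*$ no method locates a positive fraction of the nonzero entries.
Above $L^*$ almost all of those in $\Theta$ are determined up to one global sign, although only $o(N)$ columns of the matrix have been used.
Approximate recovery from $O(k\log(N/k))$ signals also holds for any well-conditioned family of real sparse vectors, and it covers all coordinates if the rows are drawn afresh for each signal.
The results are information-theoretic.

\section{Introduction}
Compressed sensing, as developed by Cand\`es, Romberg and Tao \cite{crt} and by Donoho \cite{don}, reconstructs a {\it $k$-sparse} vector $x\in\mathbb R^N$, one with at most $k$ nonzero entries, from $y=\Phi x$, where $\Phi$ has $n<N$ rows.
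The decoder is given both $y$ and $\Phi$.
A standard choice of $\Phi$ is the Bernoulli matrix, whose entries are independent {\it signs}, that is, uniform variables on $\{-1,1\}$.

Fan, Huang and Zhu \cite{fhz} proposed a matrix that needs fewer signs.
Let $W=(r_{ij})$ be a symmetric $N\times N$ matrix in which the $r_{ij}$, $i\le j$, are independent signs.
The {\it partial random symmetric Bernoulli matrix} $R$ consists of the rows of $W$ indexed by $\Theta=\{1,\ldots,n\}$.
Like the Bernoulli matrix it has the restricted isometry property, and the two perform alike in the experiments of \cite{fhz}.

We ask whether the decoder still needs to be told the matrix.
Suppose that $L$ sparse signals, the columns of $X=(x_1,\ldots,x_L)$, are measured, and that we see only
$$Y=(y_1,\ldots,y_L)=RX.\eqno(1.1)$$
With a Bernoulli matrix in place of $R$ the task is hopeless.
Permuting the rows of $X$ does not change the law of $Y$, so for signals with uniformly random supports no guess of the supports beats chance, whatever $L$ is.
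For $R$, however, two signals supported in $\Theta$ satisfy
$$\langle x_a,y_b\rangle=\langle x_b,y_a\rangle,\eqno(1.2)$$
and this equation does not involve the matrix.
For general supports the two sides are only correlated.
Still, the number of pairs grows like $L^2$, while the number of unknowns grows like $L$.
We determine the point at which the pairs prevail.

Unknown measurement matrices have been studied from two sides.
In the first, the matrix is a secret key \cite{rb}.
Bianchi, Bioglio and Magli \cite{bbm} showed that a Gaussian matrix used once reveals only the energy of the signal, and the additional leakage of circulant matrices is analysed in \cite{bm}.
In the second, the matrix is learned together with the signals.
This is possible from few signals when the matrix has only $O(N)$ unknown parameters, as in blind calibration \cite{gcd} and multichannel deconvolution \cite{wc}.
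Otherwise one is in the setting of dictionary learning and blind compressed sensing \cite{ge,mt,sww}.
There the columns are identified up to order and scale, and each of them must at least occur in the data, which forces $kL\ge N$.
In our main theorem the matrix has order $N^2$ independent entries and $kL=o(N)$.
The matrix cannot be learned, and yet the nonzero entries are found at their true positions.
We know of no earlier result of this kind.

All-or-nothing transitions are known for sparse regression with a known design \cite{rxz} and for the matching of correlated graphs \cite{wxy}.
The latter resembles our problem in that the evidence consists of correlated pairs.
We deduce the negative half of our transition from the positive half.
This strategy comes from Niles-Weed and Zadik \cite{nz}, who developed it for noiseless channels with independent samples.
Our samples are dependent, and we carry it out by giving the decoder random lists of candidate positions.

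\section{Our contribution}
Logarithms are natural, and $\Ent$, $\MI$ and $\KL$ denote entropy, mutual information and relative entropy.
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.
Columns of a matrix are denoted by the corresponding small letter, and the support of a matrix is a set of cells.
Matrices with $n$ rows are padded with zero rows when convenient, and $X_\Theta$ is $X$ with the rows outside $\Theta$ set to zero.
The dependence in $W$ is expressed by
$$\E\big[\langle z,Wx\rangle\langle z',Wx'\rangle\big]=\langle z,z'\rangle\langle x,x'\rangle+\langle z,x'\rangle\langle z',x\rangle-\sum_i z_ix_iz'_ix'_i.\eqno(2.1)$$

Two ambiguities in (1.1) cannot be removed.
The law of $Y$ is unchanged if $X$ is replaced by $-X$, or if the rows of $X$ outside $\Theta$ are permuted.
So the target of recovery is $\pm X_\Theta$.

Two signals with disjoint supports select a block of $W$.
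One of them displays some signed row sums of this block, and the other displays some signed column sums.
The first lemma evaluates the information in such a pair. For $0<\alpha<1$ put
$$\iota=-\tfrac12\log(1-\alpha^2).$$

\begin{lemma}
Let $A$ be the vector of the first $s$ row sums, and $B$ the vector of the first $s$ column sums, of an $m\times m$ matrix of independent signs.
If $m\to\infty$ and $s/m\to\alpha\in(0,1)$, then $\MI(A;B)\to\iota$.
\end{lemma}

Equating $\binom L2\iota$ with the entropy $\alpha kL\log(N/k)$ of $X_\Theta$ suggests the value
$$L^*=\frac{2\alpha}{\iota}\,k\log\frac Nk .$$
Our main result says that this is the exact threshold, and that no partial recovery precedes it.
As in the first experiments of \cite{fhz}, the nonzero entries are $\pm1$.

\begin{theorem}
Fix $\alpha\in(0,1)$ and $\beta,\gamma>0$. Let $N\to\infty$ with
$$n/N\to\alpha,\qquad \log N\le k\le N^{1/2-\gamma},\qquad L/L^*\to\beta .$$
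Let $x_1,\ldots,x_L$ be independent of each other and of $R$, and uniform on the vectors in $\{0,\pm1\}^N$ with exactly $k$ nonzero entries. Let $Y=RX$.

{\em (i)} If $\beta>1$, there is an estimator $\hat X(Y)$ such that, in probability,
$$\frac1{kL}\min_\pm\|\hat X\pm X_\Theta\|_F^2\to0 .$$

{\em (ii)} If $\beta<1$, then every set $\hat S(Y)$ of at most $kL$ cells satisfies
$$\E\,|\hat S\cap\supp X|=o(kL).$$
\end{theorem}

For example, with half of the rows the threshold is about $6.95\,k\log(N/k)$ signals.
If we give up the sharp constant, the signals need be neither random nor discrete, the upper bound on $k$ can be dropped, and measurements may be missing.

\begin{theorem}
Let $1\le k\le n\le N$, $K\ge1$ and $\e,\pi\in(0,1]$.
Let $X$ be a fixed real $N\times L$ matrix with $k$-sparse columns, $\|X_\Theta\|_F^2=L$ and $\|X\|\le K$.
Form $Y'$ by keeping each entry of $RX$ independently with probability $\pi$ and setting the others to zero.
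Let $\hat X$ maximize $\tr\big((Z^TY')^2\big)$ over the $n\times L$ matrices $Z$ with $k$-sparse columns, $\|Z\|_F^2\le L$ and $\|Z\|\le K$.
If
$$L\ge CK^8\pi^{-4}\e^{-2}\,k\log(en/k),$$
where $C$ is an absolute constant, then $\min_\pm\|\hat X\pm X_\Theta\|_F^2\le\e L$ with probability at least $1-e^{-kL}$.
\end{theorem}

The case $\pi=1$ is the model (1.1).
In the case $n=N$, each signal is compressed by its own random set of about $\pi N$ rows of one unknown $W$, and the estimate covers the whole of $X$.

\medskip
\noindent{\bf Remark:}
Lemma 2.1 of \cite{fhz} asserts that $\|Rx\|^2$ has the same moment generating function as it would have with independent rows. This is not correct.
The variables $(Rx)_i^2$ are pairwise independent, but for a unit vector $x$ and distinct $i,j,l\in\Theta$ the triangle on $i,j,l$ gives
$$\E\big[(Rx)_i^2(Rx)_j^2(Rx)_l^2\big]=1+8x_i^2x_j^2x_l^2 .$$
The restricted isometry theorem of \cite{fhz} remains true, since the concentration it needs follows from the Hanson--Wright inequality. We use neither statement.

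\section{Proofs}
We use three standard inequalities; see \cite[Chapter 6]{blm} and \cite{rv}. Let $x>0$.

(T1) If $f$ is a function of independent variables, and changing the $i$th variable changes $f$ by at most $c_i$, then $\Pr[|f-\E f|>x]\le2\exp(-2x^2/\sum c_i^2)$.

(T2) A convex $1$-Lipschitz function $f$ of independent signs satisfies $\Pr[f>\E f+x]\le e^{-x^2/8}$.

(T3) A quadratic form $f$ in independent signs, with matrix $M$, satisfies $\Pr[|f-\E f|>x]\le2\exp(-c\min\{x^2/\|M\|_F^2,\,x/\|M\|\})$ for an absolute constant $c>0$.

\smallskip
For $|\lambda|<1$ let
$$\Lambda_\lambda(u,v)=\frac1{\sqrt{1-\lambda^2}}\exp\frac{2\lambda uv-\lambda^2(u^2+v^2)}{2(1-\lambda^2)}$$
be the density of two standard normal variables with correlation $\lambda$, relative to two independent ones.
Under the independent law, $\E\Lambda_\alpha^2=1/(1-\alpha^2)$ and $\E\Lambda_\alpha\log\Lambda_\alpha=\iota$.

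\medskip
\noindent{\bf Proof of Lemma 2.1.}
We show that $A$ and $B$ interact essentially through their totals.
For complete margins this phenomenon is known from the enumeration in \cite{cgm}; here a direct argument is available.
Let $Q$ be the product of the laws of $A$ and $B$, and let $\Lambda$ be the density of $(A,B)$ relative to $Q$.

The $d$th elementary symmetric polynomial of $m$ signs is a function of their sum.
After division by $\binom md^{1/2}$ these polynomials, $0\le d\le m$, form an orthonormal basis of the functions of the sum.
Multiply the unnormalized polynomials of degrees $d_1,\ldots,d_s$ in the first $s$ rows and $e_1,\ldots,e_s$ in the first $s$ columns.
The expectation of the product is the number $\mathcal M(d,e)$ of $s\times s$ zero-one matrices with row sums $d$ and column sums $e$.
Since $\binom sd\le(s/m)^d\binom md$, Parseval's identity gives
$$\E_Q\Lambda^2\le\sum_{l\ge0}(s/m)^{2l}b_l,\qquad
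b_l=\sum_{|d|=|e|=l}\frac{\mathcal M(d,e)^2}{\prod_i\binom s{d_i}\prod_j\binom s{e_j}},\eqno(3.1)$$
where $d,e\in\{0,\ldots,s\}^s$ and $|d|=\sum d_i$.

We have $\mathcal M(d,e)\le\prod_j\binom s{e_j}$ and $\sum_e\mathcal M(d,e)=\prod_i\binom s{d_i}$, so $b_l\le\binom{l+s-1}l$.
Fix $\lambda\in(\alpha,1)$.
For large $m$ the terms of (3.1) with $l>C_0s$ add up to at most $\lambda^{C_0s}(1-\lambda)^{-s}$, which tends to zero for a suitable constant $C_0$.

Counting matchings of half-edges gives $\mathcal M(d,e)\le l!/(\prod d_i!\prod e_j!)$.
Writing $(s)_j=s(s-1)\cdots(s-j+1)$, we get for $l\ge1$
$$\sqrt{b_l}\le\sum_{|d|=l}\frac{l!}{\prod_i d_i!\,(s)_{d_i}}
\le\frac{l!}{l^l}\Big(\sum_{j=0}^s\frac{(l/s)^j}{j!}\,\frac{s^j}{(s)_j}\Big)^s.\eqno(3.2)$$
For $j\le s$ we have $s^j/(s)_j\le e^{j^2/s}\le1+j^2e^j/s$.
So for $l\le C_0s$ the last sum is at most $e^{l/s}+O(1/s)$, and $b_l=O(l)$ by Stirling's formula.
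For fixed $l$, the middle term of (3.2) is at most $(s/(s-l))^l\to1$.
Dominated convergence now yields
$$\limsup\E_Q\Lambda^2\le1/(1-\alpha^2)=\E\Lambda_\alpha^2 .$$

Let $T=(\sum A_i,\sum B_j)/\sqrt{sm}$.
By the central limit theorem, $T$ tends to a standard normal pair, with correlation $\alpha$ under the true law and correlation $0$ under $Q$.
Expanding the square, we obtain for every bounded continuous $\phi\ge0$
$$\limsup\E_Q(\Lambda-\phi(T))^2\le\E(\Lambda_\alpha-\phi)^2 .$$
The right side can be made arbitrarily small, and $\E_Q\phi(T)\log\phi(T)\to\E\phi\log\phi$.
Finally, $|x\log x-y\log y|\le C|x-y|^{1/2}+(1+x+y)|x-y|$ for $x,y\ge0$.
Hence $f\mapsto\E f\log f$ is uniformly continuous on $L^2$-bounded sets of nonnegative functions, with a modulus that does not depend on the probability space.
It follows that $\MI(A;B)=\E_Q\Lambda\log\Lambda\to\iota$. \hfill$\blacksquare$

\medskip
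From here until the end of the proof of Theorem 2.2 we work under its hypotheses, and constants may depend on $\alpha,\beta,\gamma$.
Note that $k\to\infty$, $k=o(L)$, $L=O(k^2)$, and $kL\le N^{1-\gamma}$ for large $N$. Put
$$k_0=\frac k{\log^2k},\qquad s=\Big\lfloor\frac{kn}N-k_0\Big\rfloor,\qquad t=\Big\lfloor\frac{k(N-n)}N-k_0\Big\rfloor,\qquad m=s+t .$$
Then $s/m\to\alpha$, $k-m=O(k_0)$, and
$$\Delta:=sL\log(N/k)=(1+o(1))\,\frac\iota\beta\cdot\frac{L^2}2.\eqno(3.3)$$
Let $\cZ$ be the set of $n\times L$ matrices over $\{0,\pm1\}$ with $s$ nonzero entries in each column and at most one in each row.
Call a triple $(U,V,F)$ of $N\times L$ matrices over $\{0,\pm1\}$ {\it admissible} if no row is used by two of them and
\begin{itemize}
\item $U\in\cZ$;
\item $V$ has $t$ nonzero entries in each column, at most one in each row, and none in the rows $\Theta$;
\item $F$ has $k-m$ nonzero entries in each column and at most $2/\gamma$ in each row.
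\end{itemize}
In particular $\|F\|^2\le(2/\gamma)(k-m)=o(k)$. We write $S_a=\supp u_a$ and $\tilde X=U+V$.

With probability $1-o(1)$, $X$ is the sum of an admissible triple.
To see this, call a position {\it private} if exactly one signal uses it.
Given the other signals, the number of private positions of $x_a$ in $\Theta$ is hypergeometric, with mean at least $kn/N-k_0/2$.
By Hoeffding's inequality it is less than $s$ with probability at most $\exp(-k_0^2/(2k))=o(1/L)$.
The same holds outside $\Theta$, with $t$ in place of $s$.
Moreover, the probability that some position is used by more than $2/\gamma$ signals is at most $N(kL/N)^{2/\gamma}\le1/N$.

Let $\mathcal G$ be the event that none of these failures occurs.
On $\mathcal G$, choose uniformly for each signal $s$ private positions in $\Theta$ and $t$ outside $\Theta$.
The entries of $X$ there form $U$ and $V$, and $F=X-U-V$.
Let $\Omega$ be the set of rows in $\Theta$ used by $F$.
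By invariance under signed permutations of $\Theta\setminus\Omega$,
$$\mbox{given $\mathcal G,V,F$, the matrix $U$ is uniform on the members of $\cZ$ that vanish on $\Omega$.}\eqno(3.4)$$

The decoder will use a truncation of $\log\Lambda_\alpha$.
For a bounded function $\psi$ on $\mathbb R^2$ and $\rho,\rho'\in[0,1]$, put
$$\psi_{\rho,\rho'}(u,v)=\log\E\exp\psi\big(u+\sqrt{1-\rho}\,g,\;v+\sqrt{1-\rho'}\,g'\big),$$
where $g,g'$ are independent standard normal variables.

\begin{lemma}
For every $\zeta>0$ there is a smooth function $\psi$, constant outside a compact set, with the following properties.

{\em (a)} If $g_1,g_2$ are jointly normal and standard, with correlation $\alpha$, then $\E\psi(g_1,g_2)\ge\iota-\zeta$.

{\em (b)} Let $|\mu|\le\rho\le1$ and $|\mu'|\le\rho'\le1$. If $(g_1,g_2)$ is centered normal, with variances $\rho,\rho'$ and covariance $\alpha\mu\mu'$, then
$$\E\psi_{\rho,\rho'}(g_1,g_2)\le\iota\rho\rho'-\alpha^2(\rho\rho'-\mu\mu')+\zeta .$$
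\end{lemma}

\noindent{\bf Proof.}
Take $\psi=\log(\chi\Lambda_\alpha+\zeta')$, where $\zeta'>0$ and $0\le\chi\le1$ is smooth with compact support.
In (b) write $(g_1,g_2)=(\sqrt\rho\,u,\sqrt{\rho'}\,v)$ with $u,v$ standard normal, and put $\lambda=\alpha\sqrt{\rho\rho'}$.
Then $\lambda\E uv=\alpha^2\mu\mu'\le\lambda^2$.
Composing the Gaussian kernels gives $\psi_{\rho,\rho'}(g_1,g_2)\le\log(\Lambda_\lambda(u,v)+\zeta')$.
By convexity of $x\mapsto-\log(1-\alpha^2x)$,
$$\E\log\Lambda_\lambda(u,v)=-\frac12\log(1-\lambda^2)-\frac{\lambda^2-\alpha^2\mu\mu'}{1-\lambda^2}\le\iota\rho\rho'-\alpha^2(\rho\rho'-\mu\mu').$$
The term $\zeta'$ adds at most $\E\log(1+\zeta'e^{C(u^2+v^2)})\le2\E\log(1+\zeta'e^{2Cu^2})$.
This is less than $\zeta$ for small $\zeta'$, whatever $\chi$ is.
Having fixed $\zeta'$, we obtain (a) by letting $\chi$ increase to $1$. \hfill$\blacksquare$

\medskip
The functions $\psi_{\rho,\rho'}$ and their first three derivatives are bounded uniformly in $\rho,\rho'$.
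For an $L\times L$ matrix $G$ and for $Z\in\cZ$ define
$$\Psi(G)=\sum_{a<b}\psi(G_{ab},G_{ba}),\qquad {\rm score}(Z)=\Psi\big(Z^TY/\sqrt{sm}\big).$$
We analyse this score in the presence of side information.
Fix $\tau\in[0,1)$ and put $q=(k/N)^\tau$.
The {\it list} $\cL\subset\Theta\times\{1,\ldots,L\}$ contains $\supp U$, and contains every other cell independently with probability $q$, independently of $W$.
For $\tau=0$ it carries no information.

\begin{lemma}
Let $\beta>1-\tau$ and $\eta>0$.
There is a function $\psi$ such that the following holds with probability $1-o(1)$, uniformly over fixed admissible triples with $X=U+V+F$.
Every maximizer of the score over $\{Z\in\cZ:\supp Z\subset\cL\}$ satisfies $|\langle Z,U\rangle|\ge(1-\eta)sL$.
\end{lemma}

\noindent{\bf Proof.}
Take $\psi$ from Lemma 3.1 and let $0<\delta<1$. We will choose $\zeta$ small, and then $\delta$ small.
Constants $C$ may depend on $\psi$ but not on $\delta$. Note that
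$$|\Psi(G)-\Psi(G')|\le CL\|G-G'\|_F.\eqno(3.5)$$
As is usual in support recovery \cite{sc}, we split a candidate into a part that overlaps the truth and a fresh part.
The difficulty here is that a candidate may also overlap many true supports a little.

\smallskip
{\it Step 1: splitting a candidate.}
For $Z\in\cZ$, call $(a,c)$ {\it heavy} if $a=c$ or $|\supp z_a\cap S_c|\ge\delta s$.
The {\it pattern} $P$ of $Z$ is its restriction to the cells $(i,a)$ such that $i\in S_c$ for a heavy pair $(a,c)$.
Each $a$ has at most $1+1/\delta$ heavy partners $c$. So the number of patterns is at most
$$(3^sL)^{(1+1/\delta)L}=e^{o(L^2)}.$$
Put $\rho_a=\|p_a\|^2/s$ and $\mu_a=\langle p_a,u_a\rangle/s$, and let $\bar\rho,\bar\mu$ be their averages over $a$.
Then $|\mu_a|\le\rho_a\le1$ and $\langle Z,U\rangle=\bar\mu sL$.

Let $S_c^\circ$ be the set of rows in $S_c$ that $P$ does not use.
Let $o_c$ be the restriction of $u_c$ to $S_c^\circ$, scaled to unit length, or zero if $S_c^\circ$ is empty.
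The matrix $O=(o_1,\ldots,o_L)$ depends only on $P$. Write
$$Z=P+OM+Z',\qquad M=O^T(Z-P).$$
The numbers $n_{ac}=|\supp(z_a-p_a)\cap S_c|$ satisfy $n_{ac}<\delta s$ and $\sum_an_{ac}\le|S_c^\circ|$.
Also $|M_{ca}|\le n_{ac}|S_c^\circ|^{-1/2}$ when $S_c^\circ$ is nonempty.
It follows that each row of $Z'$ has $\ell_1$-norm at most $2$, and that
$$\|M\|^2\le s,\qquad\|M\|_F^2\le\delta sL.\eqno(3.6)$$
The columns of $Z'$ are orthogonal to those of $O$ and vanish on the rows used by $P$. Hence
$$Z'^TP=0,\qquad Z'^T\tilde X=0,\qquad Z'^TZ'=s\diag(1-\rho_a)-M^TM.\eqno(3.7)$$
With the notation $[J]=J^TW\tilde X/\sqrt{sm}$, we have
$$Z^TY/\sqrt{sm}=[P]+[Z']+[OM]+Z^TWF/\sqrt{sm}.$$

\smallskip
{\it Step 2: the last two terms are small.}
Let $J,J'$ be fixed $N\times L$ matrices of norm at most $1$.
Then $\E\|J^TWJ'\|\le C\sqrt L$, by Hoeffding's inequality and nets of the unit sphere of $\mathbb R^L$.
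Also, the linear map from the signs to $J^TWJ'$ is $\sqrt2$-Lipschitz for the Frobenius norm.
Since $|\cZ|=e^{O(L^2)}$ and $\|Z\|\,\|F\|=o(k)$, (T2) and a union bound show that, with probability $1-o(1)$,
$$\max_{Z\in\cZ}\|Z^TWF\|_F/\sqrt{sm}=o(L).$$
Next consider the norm
$$\|G\|_*=\max\big\{\|M_0^TG\|_F:\ \|M_0\|\le1,\ \|M_0\|_F^2\le\delta L\big\}\le\min\big\{\|G\|_F,\sqrt{\delta L}\,\|G\|\big\}.$$
By (T2), $\|O^TW\tilde X/\sqrt m\|_*\le C\sqrt\delta L$ except with probability $e^{-\delta L^2}$.
This bound therefore holds for all patterns at once, and by (3.6) it implies $\|[OM]\|_F\le C\sqrt\delta L$.
In view of (3.5), with probability $1-o(1)$,
$$\big|{\rm score}(Z)-\Psi([P]+[Z'])\big|\le C\sqrt\delta L^2\quad\mbox{for all }Z\in\cZ.\eqno(3.8)$$

\smallskip
{\it Step 3: the pattern.}
Put $\Psi_P=\sum_{a<b}\psi_{\rho_a,\rho_b}([P]_{ab},[P]_{ba})$.
It depends on at most $(kL)^2$ signs, each of which changes it by at most $C/k$.
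By (T1), with probability $1-o(1)$ we have $|\Psi_P-\E\Psi_P|\le\delta L^2$ for all patterns.

For all but $O(L/\delta)$ pairs $a<b$, neither $(a,b)$ nor $(b,a)$ is heavy.
For these pairs, (2.1) shows that $[P]_{ab}$ and $[P]_{ba}$ have variances $\rho_a,\rho_b$ and covariance $(s/m)\mu_a\mu_b$.
They are linear forms in the signs with coefficients $O(1/k)$.
So the central limit theorem applies to them, uniformly for test functions with three bounded derivatives.
Lemma 3.1(b) then gives, for all patterns,
$$\frac2{L^2}\Psi_P\le\iota\bar\rho^2-\alpha^2(\bar\rho^2-\bar\mu^2)+\zeta+3\delta.\eqno(3.9)$$
For $Z=U$ we have $P=U$, $Z'=0$ and $\Psi_P=\Psi([U])$. Lemma 3.1(a) and (3.8) give
$$\frac2{L^2}\,{\rm score}(U)\ge\iota-\zeta-C\sqrt\delta.\eqno(3.10)$$

\smallskip
{\it Step 4: the fresh part.}
Put $\Phi_Z=\Psi([P]+[Z'])-\Psi_P$. We claim that, uniformly in $Z$,
$$\E e^{\Phi_Z}\le\exp\big(C\sqrt\delta L^2+o(L^2)\big).\eqno(3.11)$$
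We use Lindeberg's replacement method (see \cite{km}) in multiplicative form.
The function $\Phi_Z$ depends on $O(k^2L^2)$ variables $r_{ij}$, of which $O(kL)$ are diagonal.
The rows of $P,Z',\tilde X$ have $\ell_1$-norm at most $2$.
So the derivative of $([P],[Z'])$ in one variable has entrywise $\ell_1$-norm $O(1/k)$, and the $l$th derivative of $\Phi_Z$ in that variable is $O(k^{-l})$ for $l=1,2,3$.

Fix the other variables and write $e^{\Phi_Z}=f(r_{ij})$.
Then $|f^{(l)}(x)|\le Ck^{-l}e^{C|x|/k}f(0)$ for $l=1,2,3$.
By Taylor's formula, replacing a sign by an $N(0,1)$ variable multiplies $\E e^{\Phi_Z}$ by $1+O(k^{-3})$, and replacing it by an $N(0,2)$ variable multiplies it by $1+O(k^{-2})$.
Make the first replacement off the diagonal and the second on it.
The total factor is $\exp O(L^2/k)=e^{o(L^2)}$.

For the resulting Gaussian matrix, (2.1) holds without its last term.
By (3.7), $[Z']$ is now independent of $[P]$, and its columns are independent with covariance $\diag(1-\rho_a)-M^TM/s$.
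Let $\Gamma$ be a further independent Gaussian $L\times L$ matrix whose columns are independent and centered, with covariance $M^TM/s$.
Then $[Z']+\Gamma$ has independent entries, of variance $1-\rho_a$ in row $a$, and $\E\|\Gamma\|_F\le\sqrt\delta L$ by (3.6).
The definition of $\psi_{\rho,\rho'}$, together with (3.5) and Jensen's inequality, gives
$$1=\E\exp\big(\Psi([P]+[Z']+\Gamma)-\Psi_P\big)\ge e^{-C\sqrt\delta L^2}\,\E e^{\Phi_Z}.$$
This proves (3.11).

No cell of $\supp(Z-P)$ lies in $\supp U$.
Put $j_a=(1-\rho_a)s$, and use $\binom nj\le(n/s)^je^s$.
The expected number of candidates with pattern $P$ and support in $\cL$ is at most
$$\prod_a\binom n{j_a}(2q)^{j_a}\le\exp\big((1-\bar\rho)(1-\tau)\Delta+O(kL)\big).$$
The list is independent of $W$, and there are $e^{o(L^2)}$ patterns.
So (3.11) and Markov's inequality show that, with probability $1-o(1)$, every $Z$ with support in $\cL$ satisfies
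$$\Phi_Z\le(1-\bar\rho)(1-\tau)\Delta+C\sqrt\delta L^2.\eqno(3.12)$$

\smallskip
{\it Step 5: conclusion.}
A maximizer has score at least ${\rm score}(U)$.
Combining (3.3), (3.8), (3.9), (3.10) and (3.12), and using $1-\bar\rho^2\ge1-\bar\rho$, we find
$$\iota\Big(1-\frac{1-\tau}\beta\Big)(1-\bar\rho)+\alpha^2(\bar\rho^2-\bar\mu^2)\le2\zeta+C\sqrt\delta .$$
Both terms on the left are nonnegative, and $\beta>1-\tau$.
Choosing $\zeta$ and then $\delta$ small enough forces $|\bar\mu|\ge1-\eta$. \hfill$\blacksquare$

\medskip
The next lemma shows that $Y$ contains no more information than the pairs of signals account for.

\begin{lemma}
Fix $V,F$ from an admissible triple, let $U$ be distributed as in {\em (3.4)}, and let $Y=R(U+V+F)$.
Then $\MI(U;Y)\le(\beta+o(1))\Delta$, uniformly in $V,F$.
\end{lemma}

\noindent{\bf Proof.}
We begin with two facts about a sum $\sigma$ of $j$ independent signs. Let $h(j)$ be its entropy and $\xi$ its first term.
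If $\xi$ is given mean $\theta$, the new law of $\sigma$ has density $1+\theta\sigma/j$ relative to the old one, so their relative entropy is at most $\theta^2/j$.
Taking $\theta=\pm1$ gives
$$h(j)-h(j-1)=\MI(\xi;\sigma)\le1/j.\eqno(3.13)$$
The relative entropy between the new and old laws of $\xi$ is at least $\theta^2/2$.
Hence, whenever $(T,\xi)$ is independent of the other terms,
$$\MI(T;\sigma)\le\frac2j\,\MI(T;\xi).\eqno(3.14)$$
This strong data processing inequality extends, as in \cite{ag}, to sums of $j$ independent vectors of independent signs.
Indeed, with superscripts denoting coordinates,
$$\MI(T;\sigma)=\sum_i\MI(\sigma^i;T,\sigma^{<i})\le\sum_i\MI(\sigma^i;T,\xi^{<i})\le\frac2j\sum_i\MI(\xi^i;T,\xi^{<i})=\frac2j\,\MI(T;\xi).$$

A set used as a subscript will select rows.
Let $\nu$ be the common law of the rows of $Y$ given $U$.
Neither $\nu$ nor the law of $Y_\Omega$ depends on $U$, by invariance under signed permutations of $\Theta\setminus\Omega$.
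Thus $\MI(U;Y)$ is at most the average relative entropy of the law of $Y$ given $U$, with respect to ${\rm law}(Y_\Omega)\otimes\nu^{\Theta\setminus\Omega}$.

Now fix $U$ and put $S=\bigcup S_a$.
A row of $Y$ outside $S\cup\Omega$ shares no sign with any other row.
So this relative entropy equals
$$\KL\big({\rm law}(Y_S)\,\|\,\nu^S\big)+\MI(Y_S;Y_\Omega).\eqno(3.15)$$

For the first term, write $Y_S=W_S\tilde X+W_SF$.
The matrix $W_SF$ has independent rows and is independent of $W_S\tilde X$.
By data processing, the term is at most the relative entropy of $W_S\tilde X$ with respect to the product of the laws of its entries.
For $a\le b$, group together the entries $(i,b)$, $i\in S_a$, and $(j,a)$, $j\in S_b$.
Different groups use different signs.
For $a<b$ the group is, up to fixed signs, a copy of $(A,B)$ from Lemma 2.1, and it contributes $\iota+o(1)$.
For $a=b$, conditioning on the $r_{ij}$ with $i,j\in S_a$ shows that the group has entropy at least $sh(t)$.
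By (3.13) it contributes at most $s(h(m)-h(t))\le s^2/t=O(k)$.
So the first term of (3.15) is at most $(\iota+o(1))L^2/2$.

For the second term, write
$$Y_S=W_S(F_\Theta+V)+W_S(U+F-F_\Theta),\qquad Y_\Omega=W_\Omega U+W_\Omega(V+F).$$
The second summand in each formula shares no sign with any of the other three summands. Therefore
$$\MI(Y_S;Y_\Omega)\le\MI\big(W_S(F_\Theta+V);\,W_\Omega U\big).$$
The right side splits into $L$ terms, one for each set $S_b$.
Number the elements of $S_b$ as $1,\ldots,s$.
Let $\xi_j=u_{jb}(r_{ji})_{i\in\Omega}$, and let $T_j$ be $u_{jb}$ times row $j$ of $W(F_\Theta+V)$.
The pairs $(\xi_j,T_j)$ are independent, and the term belonging to $b$ is
$$\MI(T_1,\ldots,T_s;\,\xi_1+\cdots+\xi_s)\le\sum_{j=1}^s\MI(T_j;\,\xi_j+\cdots+\xi_s)\le\sum_{j=1}^s\frac{2\,\MI(T_j;\xi_j)}{s-j+1}.$$
The first inequality is the chain rule, with $\xi_1,\ldots,\xi_{j-1}$ also revealed at step $j$. The second is (3.14).

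Each of the $L$ coordinates of $T_j$ is a sum of at most $t+k-m$ signs.
Given $\xi_j$, the coordinates are independent translates of sums of $t$ signs.
So (3.13) gives $\MI(T_j;\xi_j)\le L(k-m)/t=O(L/\log^2k)$.
Summing over $j$ and $b$, we get $\MI(Y_S;Y_\Omega)=O(L^2/\log k)=o(L^2)$.
The lemma follows from (3.3). \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem 2.2.}
(i) Apply Lemma 3.2 with $\tau=0$. A maximizer $\hat X$ of the score over $\cZ$ can be computed from $Y$ alone.
With probability $1-o(1)$, the event $\mathcal G$ holds and $\min_\pm\|\hat X\pm U\|_F^2\le2\eta sL$.
Moreover $\|X_\Theta-U\|_F^2\le(k-m)L=o(kL)$.
It remains to let $\eta$ tend to zero sufficiently slowly with $N$.

(ii) Given $Y$, the rows of $X$ outside $\Theta$ are exchangeable.
So each cell in these rows lies in $\supp X$ with conditional probability at most $k/(N-n)=o(1)$.
These cells, the support of $F$, and the complement of $\mathcal G$ together contribute $o(kL)$ to the expectation.
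It suffices to bound $\E|\hat S\cap\supp U|$ conditionally on $\mathcal G,V,F$, and we keep this conditioning from now on.

Fix $\tau\in(1-\beta,1)$ and draw the list $\cL$. By (3.4), $\Ent(U)=\Delta+O(kL)$.
Comparing the law of $\cL$ given $U$ with that of a list which contains every cell independently with probability $q$, we get
$$\MI(U;\cL)\le sL\log(1/q)=\tau\Delta .$$
Let $0<\eta<1$.
By Lemma 3.2, from $(Y,\cL)$ we can find a set of $sL$ cells which, with probability $1-o(1)$, misses at most $\eta sL$ cells of $\supp U$.
At most $4^{sL}(en/(\eta s))^{\eta sL}=e^{(\eta+o(1))\Delta}$ matrices $U$ are compatible with such a set.
As $\eta$ is arbitrary, Fano's inequality gives $\Ent(U\,|\,Y,\cL)=o(\Delta)$. Consequently
$$\MI(U;Y\,|\,\cL)=\Ent(U)-\MI(U;\cL)-\Ent(U\,|\,Y,\cL)\ge(1-\tau-o(1))\Delta .$$
Since $\cL$ and $Y$ are independent given $U$, Lemma 3.3 yields
$$\MI(\cL;Y)=\MI(U;Y)-\MI(U;Y\,|\,\cL)\le(\beta-1+\tau+o(1))\Delta.\eqno(3.16)$$

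Let $\cL'$ be a copy of $\cL$ that is independent of $Y$.
Any $j$ given cells all lie in $\supp U$ with probability at most $(s/(n-kL))^j\le q^j$, for large $N$.
Hence they all lie in $\cL'$ with probability at most $(2q)^j$, and
$$\E\,q^{-|\hat S\cap\cL'|}\le\E\sum_{J\subset\hat S}q^{-|J|}\,\mathbf 1\{J\subset\cL'\}\le3^{kL}.$$
The variational formula for relative entropy now gives
$$\log(1/q)\,\E|\hat S\cap\cL|\le\MI(\cL;Y)+kL\log3 .$$
Since $\supp U\subset\cL$, it follows from (3.16) that
$$\E|\hat S\cap\supp U|\le\Big(\frac{\beta-1+\tau}\tau+o(1)\Big)sL .$$
Letting $\tau$ decrease to $1-\beta$ completes the proof. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem 2.3.}
Write $Y'=D\circ(RX)$, where $\circ$ is the entrywise product and $D$ has independent zero-one entries of mean $\pi$.
Put $\lambda=\pi^2\e/24$ and $f(Z)=\tr((Z^TY')^2)$.
Fix $Z$ with $\|Z\|\le K$ and $\|Z\|_F^2\le L$.

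Given $D$, the linear map from the signs to $Z^TY'$ has norm at most $\sqrt2K^2$.
So $f(Z)$ is a quadratic form whose matrix has rank at most $L^2$ and norm at most $2K^4$.
By (T3), it is within $\lambda L^2$ of $\E(f(Z)\,|\,D)$ except with probability $2\exp(-c\lambda^2L^2/K^8)$.
With $J=Z\circ X_\Theta$, formula (2.1) gives
$$\E(f(Z)\,|\,D)=\sum_{a,b}\langle z_a\circ d_b,z_b\circ d_a\rangle\langle x_a,x_b\rangle+\tr\big((J^TD)^2\big)-\sum_i\Big(\sum_aJ_{ia}D_{ia}\Big)^2 .$$
The first sum has absolute value at most $K^2L\|X^TX\|_F\le K^4L^{3/2}$.
Let $\ell_i=\sum_a|J_{ia}|$.
The rows of $X$ have norm at most $K$, so $\sum\ell_i^2\le K^2L$, and this bounds the last sum.

For the middle term, note that the entries of $J^TD$ are bounded by $K^2$.
Changing $D_{ib}$ therefore changes the term by at most $2K^2\ell_i$.
Its mean is $\pi^2\langle Z,X_\Theta\rangle^2+O(K^4L)$, because the columns of $D$ are independent.
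By (T1), it is within $\lambda L^2$ of its mean except with probability $2\exp(-\lambda^2L^2/(2K^6))$.
The hypothesis on $L$ makes the remaining errors add up to at most $\lambda L^2$.
Thus the quadratic form $g(Z)=f(Z)-\pi^2\langle Z,X_\Theta\rangle^2$ satisfies
$$\Pr\big[|g(Z)|>3\lambda L^2\big]\le4\exp(-c\lambda^2L^2/K^8).\eqno(3.17)$$

There are at most $(en/k)^{kL}$ ways to choose $k$ positions in each column.
Each choice gives a space of dimension $kL$, which we equip with the norm $\max\{\|Z\|/K,\|Z\|_F/\sqrt L\}$.
Its unit ball has a $\frac1{10}$-net of at most $21^{kL}$ points.
By polarization, the maximum of $|g|$ on the ball is at most twice its maximum on the net.
If $C$ is large enough, (3.17) and a union bound show that $|g|\le6\lambda L^2$ on the whole feasible set, with probability at least $1-e^{-kL}$.

Since $X_\Theta$ is feasible, we then have $\langle\hat X,X_\Theta\rangle^2\ge(1-\e/2)L^2$.
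Hence $|\langle\hat X,X_\Theta\rangle|\ge(1-\e/2)L$, and $\min_\pm\|\hat X\pm X_\Theta\|_F^2\le\e L$. \hfill$\blacksquare$

\section{Conclusion}
Under a symmetric measurement matrix, every pair of signals provides a noisy check on both of them.
For random sparse sign vectors each check is worth $-\frac12\log(1-\alpha^2)$ nats, and recovery in $\Theta$ jumps from nothing to almost everything when these contributions reach the entropy of the signals.
The partial symmetric matrix can thus be used without being known.
For the same reason, when it serves as a reusable secret key, it ceases to hide the supports in the information-theoretic sense after $L^*$ uses. The Bernoulli matrix hides their positions for any number of uses.

Our decoders are exhaustive searches, and we do not know a polynomial-time decoder near $L^*$.
Nor have we determined the threshold for recovering every entry of $X_\Theta$, or the sharp constant when $k\ge\sqrt N$.
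In that range a positive fraction of the pairs of supports meet, so the inner products $\langle y_a,y_b\rangle$ become informative as well, and the constant may change.

\end{document}
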